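\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathrm P}
\newcommand{\Q}{\mathrm Q}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\Dall}{\mathcal D_{\rm all}}
\newcommand{\pv}{p_{\rm CRT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{On the detection boundary of the Azadkia--Chatterjee test\\ over H\"older classes}
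\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SDH} showed that the conditional randomization test built on the Azadkia--Chatterjee coefficient is inefficient. They left its uniform consistency open and suggested a growing number of nearest neighbors as a remedy. We determine, up to constant factors, the worst-case detection boundary of this test for every number $k=o(n)$ of neighbors. The data lie in a unit cube and have $d\ge2$ covariates in total. The conditional densities are $s$-H\"older, $0<s\le1$, and bounded above and below, and the response may depend on the conditioning variables. Measured by the population coefficient, the boundary is
\[
(k/n)^{(s+\beta)/d}+(nk)^{-1/2}
\]
when the density of the conditioning variables is $\beta$-H\"older, $0\le\beta\le s$, and bounded above and below. The formula holds with $\beta=0$ when that density is unrestricted. In the latter case, and whenever $d\ge4$, a growing $k$ therefore makes the boundary worse. When the first term dominates, the worst-case power at a small multiple of the boundary tends to zero. For uniform covariates and $dk\ge3$, we also find a sequence of noiseless sinusoids along which the coefficient stays below a negative constant, although its population value is one. Finally, neighbors taken along a Hilbert curve achieve the rate with $\beta=s$ for unrestricted densities. For $s\ge d/4$ and a suitable $k$, this rate is minimax optimal.
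\end{abstract}

{\bf Keywords:} conditional independence, conditional randomization test, nearest neighbor graphs, uniform consistency, minimax testing, positive definite functions.

\section{Introduction}

Variable selection, graphical modeling and causal inference all require deciding whether one variable is informative about a response once others are accounted for. For a scalar $Y$ and random vectors $X\in\R^p$ and $Z\in\R^q$, this amounts to testing
\begin{equation}\label{eq:H0}
H_0:\quad Y\perp\!\!\!\perp Z\mid X
\end{equation}
from $n$ independent observations. When $X$ is continuous, some assumption is unavoidable \citep{SP}. One may impose smoothness \citep{NBW}. One may also assume that the law of $Y$ given $X$ is known, in which case the conditional randomization test (CRT) of \citet{CFJL} turns any statistic into a valid test.

Extending \citet{Ch}, \citet{AC} introduced a measure $\xi\in[0,1]$ that vanishes exactly under \eqref{eq:H0}. They estimated it consistently from ranks and two nearest neighbor graphs. \citet{SDH} studied the CRT based on this estimate. For independent $X$ and $Y$, they proved that it has trivial power in parametric $n^{-1/2}$ neighborhoods and that it is not consistent along a critical sequence of H\"older alternatives. On the positive side, their Corollary~5.2 gives consistency along $s$-H\"older alternatives with $q=1$ and $\xi\gtrsim n^{-s/(p+1)+\delta}$, $\delta>0$. Their paper leaves three questions unanswered.
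\begin{enumerate}[itemsep=0pt,label=(\arabic*)]
\item Over which sets of alternatives is the test uniformly consistent (their Remark~2.3)?
\item Does the inefficiency persist when $Y$ depends on $X$ (their Section~6)?
\item Is it removed by using $k\to\infty$ neighbors (their Sections~1 and~6)?
\end{enumerate}

Later work has mostly concerned scalar covariates or parametric directions. For Chatterjee's unconditional coefficient, \citet{ADN} found the threshold $n^{-1/4}$ in smooth parametric models, and \citet{LH} and \citet{AD} improved on it by averaging over more neighbors. A recent preprint \citep{BE} shows that the local power of such boosted tests can tend to zero. \citet{Bh} had found directions of vanishing power for nearest neighbor two-sample tests in dimension above eight. For multivariate covariates, \citet{HDS} introduced kernel versions with $k$ neighbors, \citet{ACH} analyzed the bias of the unconditional coefficient, and \citet{GHL} proved limit theorems for the conditional one. \citet{GGG} obtained the threshold $n^{-1/4}$ in fixed directions for a debiased statistic. To our knowledge, matching worst-case bounds for the conditional Azadkia--Chatterjee test have not been given for any $k$.

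We answer the three questions for the H\"older alternatives of \citet{SDH}, with $0<s\le1$ and $d=p+q\ge2$. Theorem~\ref{thm:main} shows that for every $k=o(n)$ the test detects all alternatives with $\xi\gg\rho_{n,k}$, and fails to do so for separations $\ll\rho_{n,k}$, where
\begin{equation}\label{eq:rho}
\rho_{n,k}:=(k/n)^{(s+\beta)/d}+(nk)^{-1/2}.
\end{equation}
Here $\beta\in[0,s]$ is the H\"older exponent of a density of $X$ that is bounded above and below, and $\beta=0$ also covers unrestricted densities. The lower bound holds for each given law of $Y$ given $X$ that lies strictly inside the class. The theorem and its companions have the following consequences.
\begin{enumerate}[label=(\alph*)]
\item The exponent $s/(p+1)$ of \citet{SDH} is sharp. On their class, and whenever $d\ge4$, one neighbor gives the best worst-case rate, and every $k\to\infty$ with $k=o(n)$ gives a strictly worse one.
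\item The test is severely biased. If the first term of \eqref{eq:rho} dominates, there are alternatives with $\xi\asymp\rho_{n,k}$ under which the $p$-value tends to \emph{one}. With uniform covariates and $dk\ge3$, this happens even for a sequence of sinusoids with $\xi=1$.
\item For densities of $X$ bounded above and below, the test is minimax rate-optimal if and only if $\beta=s\ge d/4$ and $k\asymp n^{(4s-d)/(4s+d)}$. In particular, the original test is optimal exactly when $\beta=s=d/4$.
\item The loss caused by $\beta<s$ disappears if neighbors are taken along a Hilbert curve.
\end{enumerate}

Two mechanisms produce the bias. First, points of high density are chosen as neighbors too often. This adds to the mean a term that is linear in the alternative and has no fixed sign. We compute it by a perturbative form of the spherical expansions used in nearest neighbor classification \citep{PSV}. Second, the displacement to the nearest neighbor has a limiting density of the form $\exp(-c\|x\|^d)$, which is positive definite only for $d\le2$ \citep{Sch}. The matching upper bound rests on the near symmetry of nearest neighbor graphs. The term $(nk)^{-1/2}$ is shown to be necessary by a coupling and an anti-concentration inequality.

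Section~\ref{sec:prelim} defines the tests and the classes, and Section~\ref{sec:bv} bounds the bias and variance. Sections~\ref{sec:holder} and~\ref{sec:unif} contain the power analyses, and Section~\ref{sec:concl} concludes. The main theorem is proved in Section~\ref{sec:proof}, and all other results in the appendix.

\smallskip\noindent{\bf Notation.}
The Euclidean norm is $\|\cdot\|$, the open ball with center $w$ and radius $r$ is $B(w,r)$, and $\kappa_d$ is the volume of the unit ball in $\R^d$. The first coordinate of a vector $z$ is $z_{[1]}$. Densities are denoted by $f$, and $F_Y$ is the distribution function of $Y$. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p,q$ and the parameters $s,\beta,L,L_0$ introduced below.

\section{Conditional dependence coefficients and tests}\label{sec:prelim}

Let $p,q\ge1$ and $d=p+q$, and write $W=(X,Z)$. We observe independent copies $(X_i,Y_i,Z_i)$, $i\le n$. Throughout, $k=k_n\ge1$ is deterministic and $k=o(n)$.

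\subsection{Coefficients with $k$ neighbors}

Put $m_t(w):=\P(Y\ge t\mid W=w)$ and $a_t(x):=\P(Y\ge t\mid X=x)$, and let $\gamma(t):=\E\{m_t(W)-a_t(X)\}^2$. The measure of \citet{AC} is
\[
\xi:=\frac{\gamma}{D},\qquad \gamma:=\int\gamma(t)\dd\P_Y(t),\qquad D:=\int\E\big[a_t(X)\{1-a_t(X)\}\big]\dd\P_Y(t).
\]
Let $M_{ij}=1/k$ if $W_j$ is one of the $k$ nearest neighbors of $W_i$, and $M_{ij}=0$ otherwise; in particular $M_{ii}=0$. Define $N_{ij}$ in the same way from $X_1,\dots,X_n$. With $R_i$ the rank of $Y_i$, set
\begin{equation}\label{eq:xink}
\xi_{n,k}:=\frac{\sum_{i,j}(M_{ij}-N_{ij})\min(R_i,R_j)}{\sum_{i,j}N_{ij}\{R_i-\min(R_i,R_j)\}}.
\end{equation}
For $k=1$ this is the Azadkia--Chatterjee coefficient. Ties have probability zero in all models below.

\subsection{Conditional randomization tests}

Let $\Q$ be the known law of $Y$ given $X$. Write $\xi^\circ$ for the observed value of \eqref{eq:xink}. For $l=1,\dots,B$, let $\xi^{(l)}$ be its value after each $Y_i$ is replaced by a fresh draw from $\Q(\cdot\mid X_i)$. The CRT of level $\alpha\in(0,1)$ rejects when
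\[
\pv:=\frac{1+\sum_{l=1}^B\ind(\xi^{(l)}\ge\xi^\circ)}{1+B}\le\alpha .
\]
Under $H_0$, exchangeability gives $\P(\pv\le x)\le x$ for all $x\ge0$. We allow any sequence $B=B_n\ge1/\alpha-1$. The test accepts only if at least $\lfloor\alpha(1+B)\rfloor\ge\alpha B/2$ of the indicators equal one. Markov's inequality therefore gives
\begin{equation}\label{eq:crt}
\begin{aligned}
\P(\xi^{(1)}\ge\xi^\circ)\to0\quad&\Longrightarrow\quad\P(\pv\le\alpha)\to1,\\
\P(\xi^{(1)}\ge\xi^\circ)\to1\quad&\Longrightarrow\quad\pv\to1\text{ in probability}.
\end{aligned}
\end{equation}

\subsection{H\"older classes}

Fix $s\in(0,1]$ and $L>L_0\ge1$.

\begin{definition}[Design classes]
For $\beta\in[0,s]$, let $\cD_\beta$ consist of the densities on $[0,1]^p$ with $L^{-1}\le f\le L$ and $|f(x)-f(x')|\le L\|x-x'\|^\beta$. Let $\Dall$ consist of all densities on $[0,1]^p$; to this class we assign $\beta=0$. The letter $\cD$ stands for any one of these classes.
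\end{definition}

\begin{definition}[H\"older class]
Let $\cP(\cD)$ consist of the laws of $(X,Y,Z)$ on $[0,1]^{p+1+q}$ for which $f_X\in\cD$ and the conditional density of $(Y,Z)$ given $X$ satisfies
\begin{equation}\label{eq:holder}
\begin{gathered}
L^{-1}\le f(y,z\mid x)\le L,\\
|f(y,z\mid x)-f(y',z'\mid x')|\le L\big(\|x-x'\|^s+|y-y'|^s+\|z-z'\|^s\big).
\end{gathered}
\end{equation}
Let $\cP_\Q(\cD)$ be the subset on which $Y$ given $X$ has law $\Q$. We call $\Q$ \emph{regular} if it has a density $f_\Q(y\mid x)$ that satisfies \eqref{eq:holder} with $z$ omitted and $L_0$ in place of $L$.
\end{definition}

For $q=1$, the conditionally dependent members of $\cP(\Dall)$ with full support form the class in Definition~5.2 of \citet{SDH}. On $\cP(\cD)$, the functions $m_t$ and $a_t$ are $s$-H\"older with constant $C$, uniformly in $t$. Moreover $L^{-1}\le f_Y\le L$ and $D\asymp1$, so that $\xi\asymp\gamma$.

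\section{Bias and variance}\label{sec:bv}

We abbreviate
\[
h:=(k/n)^{1/d},\qquad b:=h^{s+\beta},\qquad\sigma:=(nk)^{-1/2},\qquad\rho:=\rho_{n,k}=b+\sigma .
\]
Since $\sigma=n^{-1}h^{-d/2}$ and $s\le1\le d/2$, we have
\begin{equation}\label{eq:rel}
n^{-1}(k^{-1}+h^\beta)\le\sigma\rho\qquad\text{and}\qquad n^{-1}=o(\sigma).
\end{equation}
The first lemma collects standard facts; the degree bound is due to \citet{St}.

\begin{lemma}[Degrees and radii]\label{lem:graph}
Let $G$ be $M$ or $N$, with the covariates in the unit cube. The column sums of $G$ are at most $C$, and deleting one observation changes at most $Ck$ edges. If $r_i$ is the distance from the $i$th point to its $(k+1)$th nearest neighbor, then $n^{-1}\sum_ir_i^a\lesssim h^a$ for $0<a\le d$.
\end{lemma}

The next lemma measures how far $G$ is from acting as the identity on H\"older functions. It is the place where the smoothness of the design enters.

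\begin{lemma}[Near symmetry]\label{lem:sym}
Let $\P\in\cP(\cD)$, and let $\phi$ have supremum norm and $s$-H\"older constant at most $C$. Take either $G=M$ and $\phi_i=\phi(W_i)$, or $G=N$ and $\phi_i=\phi(X_i)$. Regard $\phi$ as the vector $(\phi_i)$ and put $J(\phi):=n^{-1}\phi^\top(G-\Id)\phi$. Then
\[
n^{-1}\E\|(G+G^\top-2\,\Id)\phi\|^2\lesssim k^{-1}+h^\beta,\qquad|\E J(\phi)|\lesssim b,\qquad\Var J(\phi)\lesssim h^{2s}/n .
\]
\end{lemma}

Let $I_t$ be the vector with entries $\ind(Y_i\ge t)$, and define
\[
H(t):=n^{-1}I_t^\top(M-N)I_t,\qquad S:=\int H(t)\dd\P_Y(t).
\]

\begin{proposition}\label{prop:bv}
Along any sequence of laws in $\cP(\cD)$,
\[
\E S=\gamma+O(b),\qquad\Var S\lesssim\sigma\rho+\gamma/n,\qquad D\,\xi_{n,k}=S+o_\P(\gamma+\rho).
\]
The same holds for the resampled data, with the same $D$ and $\P_Y$ and with $\gamma=0$.
\end{proposition}

\section{Power analysis: H\"older alternatives}\label{sec:holder}

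\subsection{The detection boundary}

The worst-case power at separation $\epsilon>0$ is
\[
\Pi_{n,k}(\epsilon):=\inf\big\{\P(\pv\le\alpha):\ \P\in\cP_\Q(\cD),\ \xi(\P)\ge\epsilon\big\},
\]
where an infimum over the empty set equals one.

\begin{theorem}[Detection boundary]\label{thm:main}
Let $p,q\ge1$, $s\in(0,1]$ and $k=o(n)$. Let $\cD$ be $\Dall$ or $\cD_\beta$ with $\beta\in[0,s]$, and let $\Q$ be any regular kernel.
\begin{enumerate}[label=(\roman*)]
\item If $\epsilon_n/\rho_{n,k}\to\infty$, then $\Pi_{n,k}(\epsilon_n)\to1$.
\item If $\epsilon_n/\rho_{n,k}\to0$, then $\limsup_n\Pi_{n,k}(\epsilon_n)\le\alpha$.
\item Suppose that $(nk)^{-1/2}=o\{(k/n)^{(s+\beta)/d}\}$. Then there are $c>0$ and, for large $n$, laws $\P_n\in\cP_\Q(\cD)$ with $\xi(\P_n)\ge c\rho_{n,k}$ under which $\pv\to1$ in probability. In particular, $\Pi_{n,k}(c\rho_{n,k})\to0$.
\end{enumerate}
\end{theorem}

Minimizing \eqref{eq:rho} over $k$ gives the following.

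\begin{corollary}[Choice of $k$]\label{cor:k}
Consider the setting of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\roman*)]
\item If $s+\beta\le d/2$, then $\rho_{n,1}\asymp n^{-(s+\beta)/d}$ and $\rho_{n,k}\asymp k^{(s+\beta)/d}\rho_{n,1}$. This case includes $\cD=\Dall$, $\cD=\cD_0$, and every $d\ge4$.
\item If $s+\beta>d/2$, the smallest boundary has order $n^{-2(s+\beta)/(2s+2\beta+d)}$. It is attained for $k\asymp n^{(2s+2\beta-d)/(2s+2\beta+d)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The alternatives in our lower bounds have full support. On the class of \citet{SDH}, the boundary of the original test is therefore $n^{-s/(p+1)}$. The factor $n^\delta$ in their Corollary~5.2 can be replaced by any diverging sequence, and the exponent cannot be improved.
\end{remark}

\begin{remark}
The CRT automatically accounts for the bias of $\xi_{n,k}$ under the null. An estimation bias of order $b$ therefore does not imply part (iii). We must show that an alternative can \emph{lower} the mean, relative to its own resampled version, by more than the signal that it contributes.
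\end{remark}

\subsection{Comparison with the minimax rate}

The following benchmark is obtained by the classical method of Ingster; see \citet{IS} and, for conditional independence, \citet{NBW}. We include a proof because separation is measured here by $\xi$. Put $\rho_n^*:=n^{-4s/(4s+d)}$.

\begin{proposition}\label{prop:minimax}
Let $\Q$ be regular.
\begin{enumerate}[label=(\roman*)]
\item There is a CRT whose worst-case power over $\{\P\in\cP_\Q(\cD_\beta):\xi\ge\epsilon_n\}$ tends to one whenever $\epsilon_n/\rho_n^*\to\infty$.
\item Let $\epsilon_n/\rho_n^*\to0$. For any tests of level $\alpha$ on the conditionally independent members of $\cP_\Q(\cD)$, the worst-case power over $\{\P\in\cP_\Q(\cD):\xi\ge\epsilon_n\}$ is at most $\alpha+o(1)$.
\end{enumerate}
\end{proposition}

The relation $\rho_{n,k}\lesssim\rho_n^*$ forces both $h^{2s}$ and $n^{-1}h^{-d/2}$ to be $O(\rho_n^*)$. Hence it forces $h\asymp n^{-2/(4s+d)}$, and then $\beta=s$. Since $k\ge1$, we obtain a complete classification.

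\begin{corollary}[Rate-optimality]\label{cor:opt}
For regular $\Q$ and $k=o(n)$, the CRT based on $\xi_{n,k}$ attains the minimax rate over $\cP_\Q(\cD_\beta)$ if and only if $\beta=s\ge d/4$ and $k\asymp n^{(4s-d)/(4s+d)}$.
\end{corollary}

\begin{remark}
On $\cD_0$, detecting $\xi\ge\epsilon$ takes order $\epsilon^{-d/s}$ observations with the original test, while order $\epsilon^{-1-d/(4s)}$ suffices. The ratio of the exponents approaches four as $d/s$ grows. Optimality at $\beta=s=d/4$ does not contradict Theorem~5.1 of \citet{SDH}, where separation is the $L^1$ distance between densities.
\end{remark}

\subsection{A graph with equal in-degrees}

For $d'\in\{p,d\}$, let $\Gamma$ be a map of $[0,1]$ onto $[0,1]^{d'}$ with $\|\Gamma(t)-\Gamma(t')\|\le C|t-t'|^{1/d'}$, such as the Hilbert curve. Sort the points by their smallest preimages, and join each to the next $k$ in cyclic order. Let $\xi^\Gamma_{n,k}$ be \eqref{eq:xink} with both graphs built in this way. The construction combines the reduction to scalar covariates in \citet{ChS} with the right neighbors of \citet{LH}. The bound on its edge lengths is familiar from the traveling salesman problem \citep{PB}.

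\begin{theorem}\label{thm:hilbert}
Let $k=o(n)$. The worst-case power of the CRT based on $\xi_{n,k}^\Gamma$ over $\{\P\in\cP_\Q(\Dall):\xi\ge\epsilon_n\}$ tends to one whenever
\[
\epsilon_n\big/\big\{(k/n)^{2s/d}+(nk)^{-1/2}\big\}\to\infty .
\]
In particular, if $\Q$ is regular, $s\ge d/4$ and $k\asymp n^{(4s-d)/(4s+d)}$, this test is minimax rate-optimal over $\cP_\Q(\Dall)$.
\end{theorem}

\section{Power analysis: Uniform covariates}\label{sec:unif}

The design used for Theorem~\ref{thm:main}(iii) may change with $n$. We now show that the test is also biased for the fixed uniform design. The only exception to this second mechanism is $p=q=k=1$.

\begin{theorem}\label{thm:unif}
Let $W$ be uniform on $[0,1]^d$, and let $k=o(n)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $dk\ge3$. There are $c>0$, depending only on $d$, and frequencies $\omega_n\asymp(n/k)^{1/d}$ such that for $Y=\cos(\omega_nZ_{[1]})$,
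\[
\xi=1,\qquad\P(\xi_{n,k}\le-c)\to1,\qquad\pv\to1\text{ in probability}.
\]
\item Suppose that $dk\ge3$, that $\Q$ is regular, and that $(nk)^{-1/2}=o\{(k/n)^{2s/d}\}$. Then the laws in Theorem~\ref{thm:main}(iii) for $\beta=s$ can be chosen with uniform $W$.
\item Suppose that $d=2$ and $k=1$. Then $\P(\xi_{n,1}\le-\epsilon)\to0$ for every $\epsilon>0$, uniformly over all laws with uniform $W$ in which $Y$ is continuous and independent of $X$.
\end{enumerate}
\end{theorem}

\begin{remark}
Oscillating signals are those on which Chatterjee's coefficient performs best in simulations \citep{Ch}. Part (i) shows that its Euclidean extension can rank such a signal below pure noise.
\end{remark}

\section{Conclusion}\label{sec:concl}

Over H\"older classes with $s\le1$, the worst-case behavior of the Azadkia--Chatterjee CRT is described by the single rate \eqref{eq:rho}. Except in dimensions two and three, the limiting factor is the bias, which additional neighbors increase. This is compatible with the gains that they bring in smooth parametric directions.

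Our results concern a deterministic $k$ and equal weights. They do not cover data-driven choices of $k$, signed weights, or $s>1$. We also make no optimality claim for the Hilbert curve test when $s<d/4$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write $S^\circ$ and $S^{(l)}$ for the values of $S$ on the observed and resampled data. Part (iii) is proved before part (ii), which uses it.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Take any sequence of laws in $\cP_\Q(\cD)$ with $\xi\ge\epsilon_n$, so that $\gamma/\rho\to\infty$. By Proposition~\ref{prop:bv} and \eqref{eq:rel}, $D\xi^\circ/\gamma\to1$ in probability, whereas $\xi^{(1)}=O_\P(\rho)$. The first implication in \eqref{eq:crt} applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{sec:iii}

The first step sets up a family of alternatives. The second shows that a small ripple in the design makes the mean respond linearly to them. The third chooses the signs.

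\smallskip{\bf Step I.}
Consider densities of the form
\begin{equation}\label{eq:alt}
f_X(x)f_Z(z)\{f_\Q(y\mid x)+g(x,z)(2y-1)\},\qquad\int g(x,z)f_Z(z)\dd z=0\ \text{ for all }x .
\end{equation}
Under \eqref{eq:alt}, $Y$ given $X$ has law $\Q$. With $\Psi(t):=t(1-t)$, we have $m_t=a_t+\Psi(t)g$, and hence $\xi\asymp\E g(W)^2$. As $L_0<L$, there is $c_0>0$ such that \eqref{eq:holder} holds whenever $g$ and $f_Z-1$ have supremum norms and $s$-H\"older constants at most $c_0$.

Let $W_*=(X_*,Z_*)$ be chosen uniformly among the $k$ nearest neighbors of $W_1$. The part of $S$ that involves $N$ has the same law for observed and resampled data. Therefore
\begin{equation}\label{eq:shift}
\E S^\circ-\E S^{(1)}=\Lambda(g)+\E\{g(W_1)g(W_*)\}\int\Psi^2\dd\P_Y,
\end{equation}
where
\[
\Lambda(g):=\int\Psi(t)\,\E\{a_t(X_1)g(W_*)+g(W_1)a_t(X_*)\}\dd\P_Y(t).
\]
Since $\P_Y$ does not depend on $g$, the functional $\Lambda$ is linear.

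The law of $W_*$ has a simple description. Given $W_1=w$, the masses $\P_W\{B(w,\|W_j-w\|)\}$, $j\ge2$, are independent and uniform on $[0,1]$. Thus $U:=\P_W\{B(w,\|W_*-w\|)\}$ is a uniformly chosen one of the $k$ smallest among $n-1$ uniform variables. Its law depends neither on $w$ nor on the design, and
\begin{equation}\label{eq:U}
\E U^a\asymp(k/n)^a\qquad\text{for each fixed }a>0 .
\end{equation}
Given $W_1=w$ and $U$, the point $W_*$ lies on the sphere around $w$ that encloses mass $U$, with density proportional to $f_W$.

\smallskip{\bf Step II.}
Fix a smooth density $f_Z$, close enough to $1$ for Step I, that equals $\lambda_1$ on $\{z_{[1]}<1/3\}$ and $\lambda_2>\lambda_1$ on $\{z_{[1]}>2/3\}$. Let $v_1,v_2$ be smooth probability densities with compact supports in the interiors of these two parts of $[0,1]^q$. Let $\chi$ be a smooth probability density with compact support in $(0,1)^p$. The function
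\[
v(x,z):=\chi(x)\{v_1(z)/\lambda_1-v_2(z)/\lambda_2\}
\]
satisfies the constraint in \eqref{eq:alt}. For small constants $\tau,\eta_0>0$ to be chosen, let $\omega$ be the multiple of $2\pi$ nearest to $\tau/h$, and put
\[
\eta:=\eta_0h^\beta,\qquad\psi(w):=\cos(\omega x_{[1]}),\qquad\phi:=\psi v .
\]
We compare the designs $f_X=1$ and $f_X=1+\eta\psi$, using the subscripts $0$ and $\eta$. Both lie in $\cD$ when $\eta_0$ is small. We claim that, for suitable $\tau,\eta_0$ and all large $n$,
\begin{equation}\label{eq:response}
\Lambda_\eta(\phi)-\Lambda_0(\phi)\ge c\,\tau^2\eta .
\end{equation}
Constants in this step do not depend on $\tau$, $\eta_0$ or $t$.

Under either design $\E\{a_t(X_1)\phi(W_1)\}=0$. The expectation inside $\Lambda(\phi)$ thus equals $A+A'$, where
\[
A:=\E\big[a_t(X_1)\{\phi(W_*)-\phi(W_1)\}\big],\qquad A':=\E\big[\phi(W_1)\{a_t(X_*)-a_t(X_1)\}\big].
\]
Use the same $U$ for both designs, and let $r_0$ and $r_\eta$ be the radii of the balls of mass $U$ around $w$. For a fixed small $u_0>0$, the event $U>u_0$ has probability $O(h^{2d})=o(\eta)$ by \eqref{eq:U}, and we discard it. On the remaining event, the integrands vanish unless both balls lie in a part of the cube where $f_Z$ equals a constant $\lambda\in\{\lambda_1,\lambda_2\}$. There $r_0=\{U/(\kappa_d\lambda)\}^{1/d}$. Also $r_\eta^d(1+\eta\bar\psi)=r_0^d$, where $\bar\psi$ is the average of $\psi$ over $B(w,r_\eta)$. Consequently
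\begin{equation}\label{eq:radius}
r_\eta=r_0\{1+O(\eta)\},\qquad r_\eta^2=r_0^2\{1-2\eta\psi(w)/d+O(\eta\omega r_0+\eta^2)\}.
\end{equation}

\emph{The term $A'$.} Changing the design multiplies the density of $W_1$, and the density of the direction of $W_*-W_1$, by $1+O(\eta)$. It moves the radius by $O(\eta r_0)$. Since $a_t$ is $s$-H\"older,
\[
A'_\eta-A'_0=O(\eta^sh^s)+o(\eta)=o(\eta),
\]
where the last step uses $s-\beta+s\beta>0$.

\emph{The term $A$.} Let $\langle\cdot\rangle_r$ and $\Cov_r$ denote mean and covariance under the uniform law on the sphere of radius $r$ around $w$. Given that $W_*$ lies on this sphere, the mean of $\phi(W_*)-\phi(w)$ is
\[
T_\eta(r)=T_0(r)+\frac{\eta\Cov_r(\psi,\phi)}{1+\eta\langle\psi\rangle_r},\qquad T_0(r)=\langle\phi\rangle_r-\phi(w).
\]
Derivatives of $\psi$ and $\phi$ of order $j\le3$ are $O(\omega^j)$. Write $\Delta$ for the Laplacian. Taylor's formula at $w$ shows that $T_0(r)$ and $\Cov_r(\psi,\phi)$ are $O(\omega^2r^2)$, and that
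\[
\frac{\mathrm d}{\mathrm dr}T_0(r)=\frac rd\Delta\phi+O(\omega^3r^2),\qquad\Cov_r(\psi,\phi)=\frac{r^2}d\nabla\psi\cdot\nabla\phi+O(\omega^3r^3).
\]
Combining these with \eqref{eq:radius}, we find
\[
(1+\eta\psi)T_\eta(r_\eta)-T_0(r_0)=\eta r_0^2\Big\{\frac{\psi\Delta\phi}{2d}-\frac{\psi\Delta\phi}{d^2}+\frac{\nabla\psi\cdot\nabla\phi}d\Big\}+O(\eta\omega^3r_0^3+\eta^2\omega^2r_0^2).
\]
The three terms come from the density of $W_1$, the radius and the direction, respectively. To obtain $A_\eta-A_0$, multiply by $a_t(x)\lambda$, integrate over $w$ and average over $U$. We have
\[
\psi\Delta\phi=-\omega^2v\cos^2(\omega x_{[1]})+O(\omega),\qquad\nabla\psi\cdot\nabla\phi=\omega^2v\sin^2(\omega x_{[1]})+O(\omega).
\]
Because $a_t\chi$ is $s$-H\"older and $\omega\to\infty$, replacing $\cos^2$ and $\sin^2$ by $1/2$ changes the integrals by $o(\omega^2)$. Hence, uniformly in $t$,
\[
A_\eta-A_0=\eta\,\omega^2\,\E(U/\kappa_d)^{2/d}\,\frac{d+2}{4d^2}\big(\lambda_1^{-2/d}-\lambda_2^{-2/d}\big)\int a_t\chi\dd x+O(\eta\tau^3+\eta^2\tau^2)+o(\eta).
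\]
By \eqref{eq:U} and $a_t\ge(1-t)/L$, the leading term is at least $c\,\eta\tau^2(1-t)$.

Finally, the densities of $Y$ under the two designs differ by $\eta\int f_\Q(y\mid x)\cos(\omega x_{[1]})\dd x=O(\eta\omega^{-s})=o(\eta)$. Integrating against $\Psi(t)\dd\P_Y(t)$ and fixing $\tau$ and $\eta_0$ small enough proves \eqref{eq:response}.

\smallskip{\bf Step III.}
By \eqref{eq:response}, one of the two designs has $|\Lambda(\phi)|\ge c_1h^\beta$ for a constant $c_1>0$. Use that design, and take
\[
g:=\theta\big(\pm h^s\phi\pm2\sqrt b\,v\big),
\]
with the two signs chosen so that each summand contributes nonpositively to $\Lambda(g)$. As $h^s\le\sqrt b$, we have $\theta\sqrt b\,|v|\le|g|\le3\theta\sqrt b\,|v|$. The $s$-H\"older constant of $g$ is $O(\theta)$. For a small fixed $\theta>0$, the law \eqref{eq:alt} therefore belongs to $\cP_\Q(\cD)$ and has $\xi\asymp b$. By \eqref{eq:shift},
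\[
\E S^\circ-\E S^{(1)}\le-c_1\theta b+C\theta^2b\le-c_1\theta b/2 .
\]
By assumption $\sigma=o(b)$, so $\rho\sim b$. Proposition~\ref{prop:bv} shows that $S^\circ$ and $S^{(1)}$ have variances $o(b^2)$, and that $D(\xi^\circ-\xi^{(1)})=S^\circ-S^{(1)}+o_\P(b)$. Thus $\P(\xi^{(1)}\ge\xi^\circ)\to1$, and \eqref{eq:crt} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Passing to subsequences and using part (iii), we may assume that $\rho/\sigma$ is bounded. Take \eqref{eq:alt} with $W$ uniform and $g=\zeta v$, where now $v(w):=z_{[1]}-1/2$ and $\zeta^2:=C\epsilon_n$. For large $C$ and $n$, this law lies in $\cP_\Q(\cD)$ and has $\xi\ge\epsilon_n$. Moreover $\gamma\asymp\zeta^2=o(\sigma)$.

\smallskip{\bf Step I.}
Given the $W_i$, and independently over $i$, couple $Y_i$ with $Y_i^{(0)}\sim\Q(\cdot\mid X_i)$ so that they differ with probability $O(\zeta)$. We show that the corresponding statistics satisfy
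\begin{equation}\label{eq:couple}
S^\circ-S^{(0)}=o_\P(\sigma).
\end{equation}
Put $K:=M+M^\top-N-N^\top$, so that $H(t)=I_t^\top KI_t/(2n)$. Fix $t$, and define the vectors $a:=(a_t(X_i))$ and $u:=\zeta\Psi(t)(v(W_i))$. Write the two indicator vectors as $a+e$ and $a+u+e+\tilde e$. Given the $W_i$, the pairs $(e_i,\tilde e_i)$ are independent, bounded and centered, and $\tilde e_i$ has variance $O(\zeta)$. We have
\[
2n\{H^\circ(t)-H^{(0)}(t)\}=2u^\top Ka+u^\top Ku+2\tilde e^\top Ka+2(e+\tilde e)^\top Ku+(2e+\tilde e)^\top K\tilde e .
\]
The matrix $K$ has zero diagonal and bounded absolute row sums, and $\sum_{i,j}K_{ij}^2\lesssim n/k$. Lemma~\ref{lem:sym} and \eqref{eq:rel} give $n^{-2}\E\|Ka\|^2\lesssim\sigma\rho$. After division by $n$, the last four terms therefore have $L^2$ norms of order at most
\[
\zeta^2,\qquad(\zeta\sigma\rho)^{1/2},\qquad\zeta n^{-1/2},\qquad\zeta^{1/2}\sigma,
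\]
each of which is $o(\sigma)$. For the first term, with $J$ formed from $M$,
\[
n^{-1}v^\top Ka=J(a+v)-J(a)-J(v)-n^{-1}v^\top(N+N^\top-2\,\Id)a .
\]
Given the $X_i$, the variables $v(W_i)$ are independent and centered. By Lemma~\ref{lem:sym}, the right side has $L^2$ norm $O(\rho)$. The first term thus contributes $O(\zeta\rho)=o(\sigma)$. All bounds are uniform in $t$, which proves \eqref{eq:couple}.

\smallskip{\bf Step II.}
We next show that, for every $\delta>0$,
\begin{equation}\label{eq:anti}
\limsup_n\P(|S^{(1)}-S^{(0)}|\le\delta\sigma)\le C\sqrt\delta .
\end{equation}
We use the following consequence of \citet[Theorem~2.1]{MOO} and \citet[Theorem~8]{CW}. Let $\Phi$ be a multilinear polynomial of degree at most two in independent uniform signs, with variance $\varsigma^2>0$. Suppose that flipping any one sign changes $\Phi$ by at most $\iota\varsigma$. Then, for an absolute constant $C$,
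\begin{equation}\label{eq:CW}
\sup_x\P(|\Phi-x|\le\delta\varsigma)\le C(\delta^{1/2}+\iota^{1/8}).
\end{equation}

Generate $Y_i^{(1)}$ by drawing $Y_i^+$ and $Y_i^-$ independently from $\Q(\cdot\mid X_i)$ and selecting one with a uniform sign $\varepsilon_i$. Conditionally on everything but the signs, $S^{(0)}$ is constant and $S^{(1)}$ is such a polynomial. One flip changes it by $O(1/n)=o(\sigma)$. The coefficient of $\varepsilon_i\varepsilon_j$ is $K_{ij}c_{ij}/n$, where
\[
c_{ij}:=\frac14\int\{\ind(Y_i^+\ge t)-\ind(Y_i^-\ge t)\}\{\ind(Y_j^+\ge t)-\ind(Y_j^-\ge t)\}\dd\P_Y(t).
\]
Let $\mathcal E$ be the set of unordered pairs that are joined in $M$ but not in $N$. Then $\varsigma^2\ge(nk)^{-2}\sum_{\mathcal E}c_{ij}^2$.

The graph $M$ joins at least $nk/2$ pairs. By Lemma~\ref{lem:graph}, only $o(nk)$ of them have $\|W_i-W_j\|>\sqrt h$. Since $Z$ is uniform and independent of $X$, the expected number of pairs joined in $N$ with $\|Z_i-Z_j\|\le\sqrt h$ is also $o(nk)$. Hence $|\mathcal E|\ge nk/3$ with probability tending to one.

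Given the $W_i$, the event that $Y_i^+,Y_j^+>2/3$ and $Y_i^-,Y_j^-<1/3$ has probability at least $(3L)^{-4}$, and on it $c_{ij}\ge1/(12L)$. So $\sum_{\mathcal E}c_{ij}^2$ has conditional mean at least $c|\mathcal E|$. Its conditional variance is $O(nk^2)$, because each pair meets $O(k)$ others. By Chebyshev's inequality, $\varsigma^2\ge c\sigma^2$ with probability tending to one. Now \eqref{eq:CW} gives \eqref{eq:anti}.

\smallskip{\bf Step III.}
By Proposition~\ref{prop:bv}, each of $D\xi^\circ$, $D\xi^{(0)}$ and $D\xi^{(1)}$ differs from the corresponding $S$ by $o_\P(\sigma)$. Together with \eqref{eq:couple} and \eqref{eq:anti}, this shows that $\ind(\xi^{(1)}\ge\xi^\circ)=\ind(\xi^{(1)}\ge\xi^{(0)})$ with probability tending to one. Let $p^{(0)}$ be the $p$-value computed with $\xi^{(0)}$ in place of $\xi^\circ$. Then $\E|\pv-p^{(0)}|\to0$, whatever $B$ is. As $\P(p^{(0)}\le x)\le x$ for all $x\ge0$, we conclude that $\limsup_n\P(\pv\le\alpha)\le\alpha$. \qed

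\appendix
\section{Remaining proofs}

\subsection{Proofs for Section~\ref{sec:bv}}

In the next two proofs, $W_1,\dots,W_n$ denote the points on which $G$ is built, $\mu$ is their law, and $d'\in\{p,d\}$ is their dimension. Note that $(k/n)^{1/d'}\le h$.

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Cover $\R^{d'}$ by $C$ cones with apex $W_j$ and angular diameter less than $\pi/3$. In each cone, only the $k$ points closest to $W_j$ can have $W_j$ among their $k$ nearest neighbors. This bounds the column sums. Deleting $W_j$ removes its edges and creates one new edge for each incoming edge removed.

Suppose a point lies in several of the balls $B(W_i,r_i/2)$, and let $r_i$ be the largest of the radii involved. The other centers then lie in $B(W_i,r_i)$, so there are at most $k$ of them. All the balls lie in a fixed bounded set, and comparing volumes gives $\sum_ir_i^{d'}\lesssim k$. Since $r_i\le\sqrt{d'}$, it follows that $n^{-1}\sum_ir_i^d\lesssim h^d$. Jensen's inequality gives the remaining exponents.
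\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
{\bf Step I.} Let $\deg_i:=\sum_jG_{ji}$. We have the identities
\begin{align}
\{(G+G^\top-2\,\Id)\phi\}_i&=(\deg_i-1)\phi_i+\sum_j(G_{ij}+G_{ji})(\phi_j-\phi_i),\label{eq:id1}\\
2nJ(\phi)&=\sum_{i,j}G_{ij}(\phi_j^2-\phi_i^2)-\sum_{i,j}G_{ij}(\phi_j-\phi_i)^2.\label{eq:id2}
\end{align}
By Lemma~\ref{lem:graph}, the last sum in \eqref{eq:id2} is $O(nh^{2s})$. By the Cauchy--Schwarz inequality, so is the sum over $i$ of the squares of the last term in \eqref{eq:id1}.

Deleting point $l$ changes $nJ(\phi)=\sum_{i,j}G_{ij}\phi_i(\phi_j-\phi_i)$ by at most $C(r_l^s+\sum_iG_{il}r_i^s)$. The squares of these bounds sum to $O(\sum_ir_i^{2s})=O(nh^{2s})$. The Efron--Stein inequality gives the bound on $\Var J(\phi)$. It remains to prove
\begin{equation}\label{eq:two}
(n-1)\,|\E\{G_{12}(\phi_2^2-\phi_1^2)\}|\lesssim h^{s+\beta},\qquad\E(\deg_1-1)^2\lesssim k^{-1}+h^\beta .
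\end{equation}
For $\beta=0$, both follow from Lemma~\ref{lem:graph}. Assume from now on that $\beta>0$. Then $\mu$ has a $\beta$-H\"older density that is bounded above and below.

\smallskip{\bf Step II.}
For $j\ge2$ and $r=\|W_j-W_1\|$, put $V_j:=\mu\{B(W_1,r)\}$ and $V_j':=\mu\{B(W_j,r)\}$. The $V_j$ are independent, uniform on $[0,1]$, and independent of $W_1$. Also $V_j\asymp V_j'\asymp r^{d'}$. If $W_1$ is at distance at least $2r$ from the boundary, the two balls lie in the cube and are translates of each other, so $|V_j-V_j'|\lesssim r^{d'+\beta}$. For each fixed $C_1$ and all $u\in(0,1]$, it follows that
\begin{equation}\label{eq:key}
\P\big(|V_j-u|\le2|V_j-V_j'|,\ V_j\le C_1u\big)\lesssim u^{1+\beta/d'} .
\end{equation}
Indeed, on this event either $|V_j-u|\lesssim u^{1+\beta/d'}$, or $V_j\le C_1u$ and $W_1$ is within $O(u^{1/d'})$ of the boundary. The latter has probability $O(u^{1+1/d'})$.

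Let $U_j$ be the mass of the ball around $W_1$ that reaches its $k$th nearest point among those with indices other than $1$ and $j$. Define $U_j'$ likewise around $W_j$. Then $G_{1j}>0$ if and only if $V_j<U_j$, and $G_{j1}>0$ if and only if $V_j'<U_j'$. Given $W_1$ and $W_j$, each of $U_j,U_j'$ is distributed as the $k$th order statistic $\bar U$ of $n-2$ uniform variables. Take $\bar U$ independent of the data. Exchanging the indices $1$ and $2$ gives
\[
\E\{G_{12}(\phi_2^2-\phi_1^2)\}=\frac1{2k}\E\big[\{\ind(V_2<\bar U)-\ind(V_2'<\bar U)\}(\phi_2^2-\phi_1^2)\big].
\]
The indicators differ only if $\bar U$ lies between $V_2$ and $V_2'$. In that case the event in \eqref{eq:key} occurs with $u=\bar U$, and $|\phi_2^2-\phi_1^2|\lesssim\bar U^{s/d'}$. The first quantity in \eqref{eq:two} is therefore at most $C(n/k)\E\bar U^{1+(s+\beta)/d'}\lesssim h^{s+\beta}$.

\smallskip{\bf Step III.}
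Put $u:=k/n$ and $\delta_j:=\max(|U_j-u|,|U_j'-u|)$. The quantity $k|\deg_1-1|$ is at most the number of $j$ for which exactly one of $G_{1j},G_{j1}$ is positive. For such $j$ we have $\min(V_j,V_j')\le u+\delta_j$ and $\max(V_j,V_j')\ge u-\delta_j$. Hence, for a constant $C_0\ge1$,
\[
|V_j-u|\le\delta_j+|V_j-V_j'|,\qquad V_j\le C_0(u+\delta_j).
\]
So either $|V_j-u|\le2C_0\delta_j$, or the event in \eqref{eq:key} occurs with $C_1=3C_0$. Let $n_1$ and $n_2$ count the indices $j\ge2$ with these two properties. As $\deg_1$ is bounded,
\[
(\deg_1-1)^2\lesssim(n_1/k)^2+n_2/k .
\]
By \eqref{eq:key}, $\E n_2\lesssim kh^\beta$.

To bound $\E n_1^2$, condition on $W_1,W_j,W_l$ for distinct $j,l\ge2$. Each of $U_j,U_j'$ then lies between the $(k-1)$th and $k$th order statistics of $n-3$ independent uniform variables, the zeroth being $0$. The conditional fourth moment of $\delta_j$ is thus $O(k^2/n^4)$. The conditional probability that $j$ is counted in $n_1$ is at most $\pi(V_j)^2$, where
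\[
\pi(x):=C\big(1+n|x-u|/\sqrt k\big)^{-2},\qquad\int_0^1\pi(x)\dd x\lesssim\sqrt k/n .
\]
By the Cauchy--Schwarz inequality, the conditional probability that both $j$ and $l$ are counted is at most $\pi(V_j)\pi(V_l)$. Since $V_j$ and $V_l$ are independent, $\E n_1^2\lesssim\sqrt k+k\lesssim k$. This proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
The resampled law belongs to the same class with a larger $L$, so it suffices to treat the observed data. Fix $t$ and write $I_t=m+e$ with $m=(m_t(W_i))$. Then
\begin{equation}\label{eq:exp}
\frac{I_t^\top MI_t}n=\frac1n\sum_i(2I_{t,i}m_i-m_i^2)+J(m)+\frac{e^\top(M+M^\top-2\,\Id)m}n+\frac{e^\top Me}n .
\end{equation}
Given the $W_i$, the $e_i$ are independent, centered and bounded by one. The last two terms thus have mean zero, and the last has variance at most $2\sigma^2$. By Lemma~\ref{lem:sym} and \eqref{eq:rel}, the last three terms together have mean $O(b)$ and variance $O(\sigma\rho)$. Conditioning on the $X_i$ instead gives the same expansion for $N$, with $a=(a_t(X_i))$ in place of $m$.

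The difference of the two leading terms is $n^{-1}\sum_i(m_i-a_i)(2I_{t,i}-m_i-a_i)$. It has mean $\gamma(t)$ and variance at most $4\gamma(t)/n$. Integrating over $t$ proves the first two claims. It also gives $\E\int|H|\dd\P_Y\lesssim\gamma+\rho$.

The numerator of \eqref{eq:xink}, divided by $n^2$, equals $n^{-1}\sum_lH(Y_l)=S+n^{-1}\sum_lA_l$, where $A_l:=H(Y_l)-S$. Let $\tilde H$ be computed without observations $1$ and $2$, keeping the factor $n^{-1}$. Put $\tilde A_l:=\tilde H(Y_l)-\int\tilde H\dd\P_Y$ for $l=1,2$. Lemma~\ref{lem:graph} gives $\sup_t|H(t)-\tilde H(t)|\lesssim1/n$. Given the other observations, $\tilde A_1$ and $\tilde A_2$ are independent and centered. Hence $\E\tilde A_1\tilde A_2=0$, and $\E|\tilde A_l|\le2\,\E\int|\tilde H|\dd\P_Y\lesssim\gamma+\rho$. It follows that $|\E A_1A_2|\lesssim(\gamma+\rho)/n$ and, since $|H|\le1$, that $\E A_1^2\lesssim\gamma+\rho$. Therefore
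\[
\E\Big(n^{-1}\sum_lA_l\Big)^2\lesssim(\gamma+\rho)/n=o\{(\gamma+\rho)^2\}.
\]

In the denominator divided by $n^2$, replacing $R_i/n$ by $F_Y(Y_i)$ costs $O_\P(n^{-1/2})$. By the version of \eqref{eq:exp} for $N$, the result equals
\[
\int n^{-1}\sum_i\{I_{t,i}-a_t(X_i)\}^2\dd\P_Y(t)+o_\P(1)=D+o_\P(1).
\]
Since $S=O_\P(\gamma+\rho)$ and $D\asymp1$, the third claim follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:holder}}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Partition $[0,1]^d$ into cubes $A$ of side $\ell:=1/\lceil n^{2/(4s+d)}\rceil$. Then $\ell^{2s}\asymp n^{-1}\ell^{-d/2}\asymp\rho_n^*$.

(i) Regard $e_i(t):=\ind(Y_i\ge t)-a_t(X_i)$ as an element of $L^2[0,1]$. Use the CRT with the statistic $T:=\sum\langle e_i,e_j\rangle$, summed over the pairs $i\ne j$ for which $W_i$ and $W_j$ lie in the same cube. Let $\mu_A:=\P(W\in A)\asymp\ell^d$ and $\bar e_A:=\E(e_1\mid W_1\in A)$. The H\"older condition and the variance formula for U-statistics give
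\begin{align*}
\E T&=n(n-1)\sum_A\mu_A^2\|\bar e_A\|^2\gtrsim n^2\ell^d(\gamma-C\ell^{2s}),\\
\Var T&\lesssim n^2\sum_A\mu_A^2+n^3\sum_A\mu_A^3\|\bar e_A\|^2\lesssim n^2\ell^d+n\ell^d\,\E T .
\end{align*}
If $\gamma/\rho_n^*\to\infty$, then $\E T/(n\ell^{d/2})\to\infty$ and $T/\E T\to1$ in probability. The resampled statistic is centered and is $O_\P(n\ell^{d/2})$. Now apply \eqref{eq:crt}, which holds for any statistic.

(ii) Fix a smooth $\varphi\not\equiv0$ with compact support in $(0,1)^d$ and $\int\varphi(x,z)\dd z=0$ for all $x$. Let $\varphi_A$ be its copy rescaled to $A$. Use \eqref{eq:alt} with $W$ uniform and $g=\zeta\sum_A\varepsilon_A\varphi_A$, where the $\varepsilon_A$ are signs and $\zeta^2=C\epsilon_n=o(\ell^{2s})$. For large $C$ and $n$, all these laws lie in $\cP_\Q(\cD)$ and have $\xi\ge\epsilon_n$. Average their $n$-fold products over uniform signs. The likelihood ratio of the mixture with respect to the null law $g=0$ has second moment
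\[
\E\Big(1+\sum_A\varepsilon_A\varepsilon_A'c_A\Big)^n\le\exp\Big(\frac{n^2}2\sum_Ac_A^2\Big),\qquad c_A:=\zeta^2\int\frac{\varphi_A(w)^2(2y-1)^2}{f_\Q(y\mid x)}\dd y\dd w\lesssim\zeta^2\ell^d,
\]
where $\varepsilon'$ is an independent copy of $\varepsilon$. The exponent is $O(n^2\zeta^4\ell^d)=o(1)$. The total variation distance thus tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Let $G$ be either of the two cyclic graphs. Its row and column sums equal one, and deleting a point changes at most $3k$ edges. If $t_1<\dots<t_n$ are the preimages, with indices taken modulo $n$, then $\sum_i|t_{i+j}-t_i|\le j\sum_i|t_{i+1}-t_i|\le2j$. The average of the $d'$th powers of the edge lengths is therefore $O(k/n)$. As in Lemma~\ref{lem:graph}, the average of their $2s$th powers is $O(h^{2s})$.

Because $\deg_i=1$, the first terms on the right of \eqref{eq:id1} and \eqref{eq:id2} vanish. So $n^{-1}\|(G+G^\top-2\,\Id)\phi\|^2$ and $|J(\phi)|$ are $O(h^{2s})$ for every configuration of points. Put $\rho':=h^{2s}+\sigma$, and use these bounds in place of Lemma~\ref{lem:sym} in the proof of Proposition~\ref{prop:bv}. This gives
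\[
\E S=\gamma+O(\rho'),\qquad\Var S\lesssim\rho'^2+\gamma/n,\qquad D\,\xi^\Gamma_{n,k}=S+o_\P(\gamma+\rho').
\]
The first claim now follows as in Theorem~\ref{thm:main}(i), and the second from Proposition~\ref{prop:minimax}(ii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:unif}}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
{\bf Step I.} Recall $W_*$ and $U$ from Section~\ref{sec:iii}. Put $\Xi_n:=\{nU/(k\kappa_d)\}^{1/d}\Theta$, with $\Theta$ independent and uniform on the unit sphere. The ball of radius $(U/\kappa_d)^{1/d}$ around $W_1$ lies in the cube with probability $1-O(h)$. Hence
\begin{equation}\label{eq:torus}
(W_1,W_*)\text{ and }(W_1,\,W_1+h\Xi_n\bmod1)\text{ are within }O(h)\text{ in total variation},
\end{equation}
where $\Xi_n$ is independent of $W_1$. For fixed $k$, the variable $nU$ converges in total variation to the uniform mixture of the gamma laws with shapes $1,\dots,k$. If $k\to\infty$, then $nU/k$ converges weakly to the uniform law on $[0,1]$. So $\Xi_n$ converges, in the same senses, to the law with density
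\[
\nu_k(x):=\P\{\mathrm{Poisson}(k\kappa_d\|x\|^d)<k\},\qquad\text{respectively}\qquad\nu_\infty(x):=\ind(\kappa_d\|x\|^d\le1).
\]
Define
\[
\hat\nu_k(\tau):=\int\cos(\tau x_{[1]})\nu_k(x)\dd x,\qquad\Upsilon_k(\tau):=\frac6{\pi^2}\sum_{j\ge1}\frac{\hat\nu_k(j\tau)}{j^2}.
\]

\smallskip{\bf Step II.}
Let $dk\ge3$, allowing $k=\infty$. We show that $\Upsilon_k$, and hence also $\hat\nu_k$, takes a negative value. We have $|\nu_k(x)-1|\le C_k\|x\|^3$ for all $x$; for finite $k$ this holds because $1-\nu_k(x)\le\min(1,C_k\|x\|^{dk})$. Let $\varphi_\delta$ be the density of the normal law on $\R^d$ with mean zero and covariance $2\delta\,\Id$. Polar coordinates, Parseval's identity and $\int\Delta\varphi_\delta=0$ give
\[
\Big|\int_0^\infty\tau^{d+1}e^{-\delta\tau^2}\hat\nu_k(\tau)\dd\tau\Big|=C\Big|\int\Delta\varphi_\delta(x)\{\nu_k(x)-1\}\dd x\Big|\le C_k'\sqrt\delta .
\]
Rescaling $\tau$ and summing over $j$ shows that $\int_0^\infty\tau^{d+1}e^{-\delta\tau^2}\Upsilon_k(\tau)\dd\tau\to0$ as $\delta\downarrow0$. Since $\Upsilon_k$ is continuous and $\Upsilon_k(0)=1$, it cannot be nonnegative.

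Choose $\tau_k>0$ with $\Upsilon_k(\tau_k)<0$. As $\Upsilon_k\to\Upsilon_\infty$ pointwise, we may take $\tau_k=\tau_\infty$ for all large $k$. Then the $\tau_k$ take finitely many values, and $\Upsilon_k(\tau_k)\le-2c$ for some $c>0$ that depends only on $d$. In the same way we obtain finitely many values $\tau_k'$ with $\hat\nu_k(\tau_k')\le-2c$, after decreasing $c$. In proving (i) and (ii), we may pass to subsequences along which $k$ is constant or tends to infinity.

\smallskip{\bf Step III.}
Suppose that $Y$ is continuous and independent of $X$, and let $Y_*$ be the response at $W_*$. In the numerator and denominator of \eqref{eq:xink}, each divided by $n^2$, replace $R_i/n$ by $F_Y(Y_i)$ at a cost of $O_\P(n^{-1/2})$. The resulting averages have variance $O(1/n)$ by Lemma~\ref{lem:graph} and the Efron--Stein inequality. The average of the minima over the graph $N$ has mean $1/3$. Thus, uniformly over such laws,
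\begin{equation}\label{eq:lim}
\xi_{n,k}=6\,\E\min\{F_Y(Y_1),F_Y(Y_*)\}-2+o_\P(1).
\end{equation}

(i) Let $\omega_n$ be the multiple of $2\pi$ nearest to $\tau_k/h$. Then $Y$ is a function of $Z$ and is independent of $X$, so $\xi=1$. Moreover $F_Y(Y)=T\{\omega_nZ_{[1]}/(2\pi)\}$, where $T$ has period one and $T(x)=|1-2x|$ on $[0,1]$. For $t\in[0,1]$, direct integration gives
\[
\int_0^1\min\{T(x),T(x+t)\}\dd x=\frac12-t(1-t)=\frac13+\sum_{j\ge1}\frac{\cos(2\pi jt)}{\pi^2j^2},
\]
and the two outer expressions are periodic in $t$. By \eqref{eq:torus} and \eqref{eq:lim}, $\xi^\circ\to\Upsilon_k(\tau_k)\le-2c$ in probability. The resampled responses are independent of $W$, so \eqref{eq:lim} gives $\xi^{(1)}\to0$. Now use \eqref{eq:crt}.

(ii) Use \eqref{eq:alt} with $W$ uniform and $g=\pm\theta h^s\cos(\omega z_{[1]})$. Here $\omega$ is the multiple of $2\pi$ nearest to $\tau_k'/h$, the constant $\theta>0$ is small, and the sign makes $\Lambda(g)\le0$. This law lies in $\cP_\Q(\cD_s)$ and has $\xi\asymp h^{2s}$. By \eqref{eq:torus},
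\[
\E\{g(W_1)g(W_*)\}=\theta^2h^{2s}\{\hat\nu_k(\tau_k')/2+o(1)\}.
\]
So \eqref{eq:shift} is at most a negative constant times $h^{2s}$. The proof ends as in Step III of Section~\ref{sec:iii}, with $\beta=s$.

(iii) For $d=2$ and $k=1$, the limit $\nu_1(x)=e^{-\pi\|x\|^2}$ is Gaussian and has a positive characteristic function. Let $\Xi$ have this density. Parseval's identity on the torus gives
\[
\E\{m_t(W_1)\,m_t(W_1+h\Xi\bmod1)\}\ge\{\E m_t(W_1)\}^2=\{1-F_Y(t)\}^2 .
\]
The left side differs from $\E\{m_t(W_1)m_t(W_*)\}$ by $o(1)$, uniformly in $t$ and in the law of $Y$, because the convergence in Step I is in total variation. Integrating over $\P_Y$ yields $\E\min\{F_Y(Y_1),F_Y(Y_*)\}\ge1/3-o(1)$, and \eqref{eq:lim} completes the proof.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[arXiv:2612.22324(2026)]{BE}
arXiv:2612.22324 (2026). Boundary effects and graph design in boosted Chatterjee rank tests. Preprint.

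\bibitem[Auddy et~al.(2024)]{ADN}
Auddy, A., Deb, N., and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli}, 30(2). arXiv:2104.15140.

\bibitem[Azadkia and Chatterjee(2021)]{AC}
Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Ann. Statist.}, 49(6):3070--3102.

\bibitem[Azadkia et~al.(2025)]{ACH}
Azadkia, M., Chen, L., and Han, F. (2025). Bias correction for Chatterjee's graph-based correlation coefficient. arXiv:2508.09040.

\bibitem[Azadkia and Dette(2026)]{AD}
Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

\bibitem[Bhattacharya(2020)]{Bh}
Bhattacharya, B.~B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.}, 48(5):2879--2903.

\bibitem[Cand\`es et~al.(2018)]{CFJL}
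Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. Ser. B}, 80(3):551--577.

\bibitem[Carbery and Wright(2001)]{CW}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8(3):233--248.

\bibitem[Chatterjee(2021)]{Ch}
Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116(536):2009--2022.

\bibitem[Chatterjee(2022)]{ChS}
Chatterjee, S. (2022). A survey of some recent developments in measures of association. arXiv:2211.04702.

\bibitem[Gao, Gan, and Ghosal(2026)]{GGG}
Gao, M., Gan, K., and Ghosal, P. (2026). MixCIT: A kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.

\bibitem[Gao, Han, and Li(2026)]{GHL}
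Gao, M., Han, F., and Li, Q. (2026). Limit theorems of Azadkia--Chatterjee's conditional graph correlation. arXiv:2606.15433.

\bibitem[Huang et~al.(2022)]{HDS}
Huang, Z., Deb, N., and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. \emph{J. Mach. Learn. Res.}, 23(216):1--58.

\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\bibitem[Lin and Han(2023)]{LH}
Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. \emph{Biometrika}, 110(2):283--299.

\bibitem[Mossel et~al.(2010)]{MOO}
Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.}, 171(1):295--341.

\bibitem[Neykov et~al.(2021)]{NBW}
Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49(4):2151--2177.

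\bibitem[Platzman and Bartholdi(1989)]{PB}
Platzman, L.~K. and Bartholdi, J.~J. (1989). Spacefilling curves and the planar travelling salesman problem. \emph{J. ACM}, 36(4):719--737.

\bibitem[Psaltis et~al.(1994)]{PSV}
Psaltis, D., Snapp, R.~R., and Venkatesh, S.~S. (1994). On the finite sample performance of the nearest neighbor classifier. \emph{IEEE Trans. Inform. Theory}, 40(3):820--837.

\bibitem[Schoenberg(1938)]{Sch}
Schoenberg, I.~J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44(3):522--536.

\bibitem[Shah and Peters(2020)]{SP}
Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48(3):1514--1538.

\bibitem[Shi et~al.(2024)]{SDH}
Shi, H., Drton, M., and Han, F. (2024). On Azadkia--Chatterjee's conditional dependence coefficient. \emph{Bernoulli}, 30(2):851--877. Numbering refers to arXiv:2108.06827.

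\bibitem[Stone(1977)]{St}
Stone, C.~J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5(4):595--620.

\end{thebibliography}
}
\end{document}
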